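# On the Sample Complexity of Reusing a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far one set of transitions, drawn from a generative model of a finite Markov decision process (MDP), can be reused. Call an *experiment* any algorithm that makes at most $n$ calls at each of the $N$ state-action pairs and returns a number in $[0,1]$. We prove that $\tilde O(nN/\alpha^2)$ calls, made once, suffice to predict within $\alpha$ the expected outputs of $k$ experiments, each chosen in view of the earlier predictions. The dependence on $k$ is logarithmic, and a single experiment already requires $\Omega(nN/\alpha^2)$ calls. The best earlier bounds exceed this cost by a factor of at least $\min\{\sqrt k,\sqrt{nN}\}$. As a consequence, every numerical estimator can be reused adaptively, with the accuracy it has on fresh data, at a polylogarithmic overhead. We also prove that no method whose predictions come from an estimated transition kernel can achieve this. For $H$-step rollouts such a method needs $\Omega(NH^2)$ calls, whereas $\tilde O(NH)$ suffice. The results concern sample complexity only: our algorithm runs in exponential time.

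## 1. Introduction

Model-based Q-value iteration (QVI) (Kearns & Singh, 1999) draws one set of transitions from a generative model and uses it in all of its iterations. Azar, Munos and Kappen (2012) showed that QVI estimates the optimal action-value function to accuracy $\varepsilon$ from $\tilde O\big(N/((1-\gamma)^3\varepsilon^2)\big)$ samples, where $\gamma$ is the discount factor, and that this order is optimal.[^1] Their proof avoids the dependence between the iterates and the data by reducing everything to one fixed function, the optimal value.

Handling such dependence has since been a recurring difficulty in reinforcement learning (RL). It has been met with absorbing MDPs (Agarwal et al., 2020), reward perturbation (Li et al., 2020), noise injection in variance-reduced methods (Jin et al., 2025) and residual bracketing (Zurek & Chen, 2026). Each of these relies on the structure of the problem being solved. Uniform convergence covers a class of policies or rewards fixed in advance (Kearns et al., 1999; Wang, 2026), but covering all Markov rewards already costs an extra factor of the number of states.

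Without such structure, the available tools come from adaptive data analysis (Dwork et al., 2015a). Following Feldman and Steinke (2017), one regards a whole data set of $n$ transitions per pair as a single observation. The bounds of Bassily et al. (2016) then answer $k$ adaptively chosen questions, at constant accuracy, from $\tilde O(\min\{\sqrt k,\sqrt{nN}\})$ such data sets. Only $O(\log k)$ data sets are needed when the questions are fixed in advance. For observations with an arbitrary law this exponential gap is unavoidable (Hardt & Ullman, 2014; Steinke & Ullman, 2015). To our knowledge, it was not known whether it is unavoidable for a generative model.

We show that it is not: polylogarithmically many data sets suffice, whatever algorithms are run on them. An experiment may be a rollout of a history-dependent policy, a call to a planner, a hypothesis test, or a complete training run of a learning agent. Hence, for any method that needs only accurate numerical estimates in each iteration, the number of iterations enters the sample complexity through a logarithm. We prove a lower bound that matches up to logarithmic factors. A second lower bound shows that the model-based approach, although optimal for a single Bellman equation, loses a factor of the horizon here.

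The algorithm maintains a cascade of distributions over data sets. The lowest is public, and each of the others is built from its own batch of samples. When two neighbors disagree on an experiment, the lower one receives an exponentiated-gradient correction (Kivinen & Warmuth, 1997). Correcting a public hypothesis only when it fails a check is an idea from private query release (Roth & Roughgarden, 2010; Hardt & Rothblum, 2010). Paying for corrections by their description length follows Dwork et al. (2015b) and Blum and Hardt (2015).

Two further ingredients give the result. First, the entries of a data set are independent, so different data sets can be recombined. We prove a reverse hypercontractive inequality for this recombination, in the spirit of Borell (1982) and Mossel et al. (2013). It bounds the correction that a batch needs by a small fraction of the information leaked about it, however many entries there are. Second, each correction triggers audits that climb the cascade to a geometrically distributed height. The squared errors of the levels then telescope, through the identity behind the $H^\infty$ analysis of least mean squares (Hassibi et al., 1996). This avoids losing a constant factor of accuracy at every level.

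Section 2 sets up the problem and describes the algorithm. Section 3 states the results, Section 4 proves them, and Section 5 lists what remains open.

[^1]: $\tilde O$ hides factors polylogarithmic in the parameters of the problem, including the number of states, the number of experiments and the inverse failure probability.

## 2. Background

Let $\mathcal X$ be the set of states, $\mathcal Z$ the set of admissible state-action pairs, and $P(\cdot|z)$ the law of the next state from $z\in\mathcal Z$. A *call* to the generative model at $z$ returns an independent draw from $P(\cdot|z)$. For a discount factor $\gamma\in(0,1)$ we put $\beta\triangleq1/(1-\gamma)$. We write $\mu f$ for the mean of a function $f$ under a distribution $\mu$. Logarithms are natural unless a base is shown.

**Assumption 1** (Finiteness). *The sets $\mathcal X$ and $\mathcal Z$ are known and finite, with $S\triangleq|\mathcal X|\ge2$ and $N\triangleq|\mathcal Z|$. The kernel $P$ is unknown and unrestricted.*

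Fix a positive integer $n$ and let $D\triangleq nN$. A *table* is an element $\omega$ of $\mathcal T\triangleq\mathcal X^{\mathcal Z\times\{1,\dots,n\}}$. Making $n$ calls at every pair produces a table with $D$ independent entries. We denote its law by $\mathbf P$.

An *$n$-experiment* is a randomized algorithm that makes at most $n$ calls at each pair, in any adaptive order, and outputs a number in $[0,1]$. We identify it with the function $f:\mathcal T\to[0,1]$ that gives its expected output when its $i$-th call at $z$ is answered by $\omega(z,i)$. Its *value* is $\mathbf Pf$. An *$H$-step rollout* is an experiment that makes at most $H$ calls along one trajectory. In particular, it is an $H$-experiment.

A *mechanism* has access to the generative model and keeps a public *predictor*, which assigns a number to every experiment. It interacts in rounds with an *analyst*. The analyst may know $P$ and has unlimited computing power, but does not see the mechanism's samples or coins. In each round the analyst inspects the predictor and submits an experiment. The mechanism then announces one of two decisions:

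- It *accepts*, and is thereby committed to the current prediction for this experiment.
- It *revises*, and may change the predictor.

The interaction ends at the $k$-th acceptance. The usual question-and-answer protocol is the special case in which each experiment is resubmitted until it is accepted.

**Remark 1.** *The upper bound uses only that $\mathbf P$ is a product measure, so $\mathcal Z$ may be any finite index set. The case $N=1$ covers arbitrary statistical procedures on $n$ independent observations from a distribution on $\mathcal X$.*

### 2.1. The Audited Cascade (AC)

The inputs are $n$, $k$, an accuracy $\alpha\in(0,1)$ and a failure probability $\delta\in(0,1)$. Let $J$ be the least positive integer such that

$$2^J\ge\frac{192\,J^2(1+D\log S)}{\alpha^2\delta}.\tag{1}$$

Define

$$\tau\triangleq\frac{\alpha}{2J},\qquad \xi\triangleq\frac{\tau}{5J},\qquad \lambda\triangleq\frac{\alpha}{4D},\qquad L\triangleq\log\frac S\lambda,$$

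$$K\triangleq k+2^J,\qquad R\triangleq J(1+1/\xi)^2,\qquad \ell\triangleq\log(2^JKR).$$

Let $b$ be the least even integer with $b\ge256(L+2)J\ell/\tau^2$.

The algorithm draws $J-1$ independent *batches* of $b$ tables each and makes no further calls. For $1\le j\le J-1$, batch $j$ defines a product distribution $\nu_j$ on $\mathcal T$. Under $\nu_j$, each entry is generated independently as follows:

- With probability $1-\lambda$, copy it from the same position of a uniformly chosen table of batch $j$.
- With probability $\lambda$, draw it uniformly from $\mathcal X$.

Let $\nu_0$ be the uniform distribution on $\mathcal T$.

Each *level* $j\in\{0,\dots,J-1\}$ stores a function $G_j:\mathcal T\to\mathbb R$, initially zero, and the distribution

$$\mu_j(\omega)\triangleq\frac{\nu_j(\omega)e^{G_j(\omega)}}{\nu_je^{G_j}}.$$

The public predictor is $f\mapsto\mu_0f$. A submitted experiment $f$ is processed in three steps.

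1. For every level $j$, let $a_j$ be $\mu_jf$ rounded down to a multiple of $\xi$.
2. If $|a_{j+1}-a_j|\le\tau$ for every pair of neighboring levels, accept.
3. Otherwise revise. Let $i$ be the largest index with $|a_{i+1}-a_i|>\tau$. Draw a fresh integer $\kappa\ge1$ with $\mathbb P(\kappa>s)=2^{-s}$ for $s=0,1,\dots$, and let $h\triangleq\min\{i+\kappa,J-1\}$. Set

$$G_j\leftarrow G_j+(a_{j+1}-a_j)f\qquad\text{for all } i\le j<h.\tag{2}$$

The updates with $j>i$ are the audits. They are made even though those levels passed the check in step 2.

## 3. Main Results

Our bounds refer to the following notion of correctness.

**Definition 1** ($(\alpha,\delta,k)$-correct mechanism). *A mechanism is $(\alpha,\delta,k)$-correct for a class of experiments if the following holds for every $P$ and every analyst who submits experiments from that class. With probability at least $1-\delta$, the interaction ends, and each of the $k$ accepted predictions is within $\alpha$ of the value of its experiment.*

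**Theorem 1** (PAC bound for arbitrary adaptive experiments). *Under Assumption 1, for all $n,k\ge1$ and $\alpha,\delta\in(0,1)$, AC is $(\alpha,\delta,k)$-correct for the class of all $n$-experiments. Its total number of calls satisfies*

$$T\le c\,\frac{nN}{\alpha^2}\,J^4\,(J+\log k)\,\log\frac{4nNS}{\alpha},$$

*where $c$ is a universal constant and $J=O\big(\log\frac{2nN\log(2S)}{\alpha\delta}\big)$.*

This is consistent with the known lower bounds for adaptive queries. The hard distributions of Hardt and Ullman (2014) and Steinke and Ullman (2015) are not products over small alphabets. The bound of Nissim et al. (2018) and the $\alpha^{-3}$ bound of Lyu and Talwar (2024) require the answers to be accurate on the whole sample as well. AC lets its lower batches be overfitted. Lyu and Talwar point out that their argument leaves such splitting of the data open.

Theorem 1 transfers to estimators through the approximate-median reduction of Feldman and Steinke (2017). An *$n$-estimator* is a randomized algorithm $\mathfrak A$ that makes at most $n$ calls per pair and outputs a vector in $\mathbb R^d$. We assume that each coordinate lies in a known set of at most $2^B$ numbers. If the output is a function of the calls and their answers, one may take $B=\lceil D\log_2(1+NS)\rceil$.

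**Corollary 1** (Every estimator can be reused). *There is a procedure that makes $\tilde O(nN)$ calls, with logarithmic dependence on $k$, $d$ and $B$, and responds to each of $k$ adaptively chosen $n$-estimators $\mathfrak A$ with a vector $\widehat\theta$. With probability at least $1-\delta$, all responses have the following properties for every $\theta\in\mathbb R^d$, $\varepsilon>0$ and $p\in[1,\infty)$:*

*(a) If $\mathbb P(\|\mathfrak A-\theta\|_\infty\le\varepsilon)>2/3$, then $\|\widehat\theta-\theta\|_\infty\le\varepsilon$.*

*(b) $\|\widehat\theta-\theta\|_p^p\le3\,\mathbb E\|\mathfrak A-\theta\|_p^p$.*

*In (a) and (b), probability and expectation refer to a run of $\mathfrak A$ on fresh samples from $P$.*

The comparison is made at the true kernel, so variance-dependent and other instance-dependent guarantees carry over. The estimator may be QVI or a value estimator for a robust, constrained or average-reward problem. It may also be a gradient estimator. Suppose that a function of one $H$-step trajectory estimates a policy gradient without bias and with mean squared error at most $\sigma^2$, and let $\varepsilon\le\sigma$. Apply (b) to averages of $\lceil3\sigma^2/\varepsilon^2\rceil$ rollouts. Then $\tilde O(NH\sigma^2/\varepsilon^2)$ calls in total give every gradient along an optimization path to Euclidean accuracy $\varepsilon$.

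The next corollary shows that the rate of Azar et al. (2012) holds for evaluation without a Bellman equation and without independence between the task and the data. A *task* consists of a randomized history-dependent policy and known rewards $r_t(z_0,\dots,z_t)\in[0,1]$. Its action-value function is $Q(z)\triangleq\mathbb E\big[\sum_{t\ge0}\gamma^tr_t\,\big|\,z_0=z\big]$.

**Corollary 2** (History-dependent tasks). *For every $\varepsilon\in(0,\beta]$, a total of $\tilde O(N\beta^3/\varepsilon^2)$ calls suffices to estimate the action-value functions of $k$ adaptively chosen tasks, all within $\varepsilon$ in the supremum norm, with probability at least $1-\delta$.*

In the two lower bounds, a mechanism may make its calls adaptively and at any time, and $T$ is a bound on their total number.

**Theorem 2** (Lower bound for all mechanisms). *Let Assumption 1 hold, $\alpha\le1/20$ and $\delta<1/4$. Every mechanism that is $(\alpha,\delta,1)$-correct for $n$-experiments has*

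$$T\ge\frac{nN}{200\,\alpha^2}\log\frac1{4\delta}.$$

Call a mechanism *model-based* if it always publishes a transition kernel and predicts the value of each experiment under that kernel. The kernel may be any function of the data and the interaction, and it may be revised any number of times.

**Theorem 3** (Lower bound for model-based mechanisms). *There are constants $c_1>0$ and $H_0$ with the following property. For all $H\ge H_0$ and $N\ge H^2$, there is a state-action space with $N$ pairs on which every model-based mechanism that is $(1/10,1/4,N)$-correct for $H$-step rollouts has $T\ge c_1NH^2$.*

By Theorem 1, AC meets the same requirement with $\tilde O(NH)$ calls. Its predictor $\mu_0$ is a joint law of the whole table and need not come from a kernel.

## 4. Analysis

Subsection 4.1 proves the upper bound, Subsection 4.2 derives the corollaries, and Subsection 4.3 proves the lower bounds.

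### 4.1. Proof of Theorem 1

Let $U$ be the uniform distribution on $\mathcal X$. Let $\overline{\mathbf P}$ be the product measure on $\mathcal T$ whose entry $(z,i)$ has law $(1-\lambda)P(\cdot|z)+\lambda U$. Coupling the two measures entry by entry gives

$$|\overline{\mathbf P}f-\mathbf Pf|\le D\lambda=\alpha/4\qquad\text{for all } f:\mathcal T\to[0,1].\tag{3}$$

For a function $G:\mathcal T\to\mathbb R$, define the *potential* at level $j$ by

$$\Phi_j(G)\triangleq\overline{\mathbf P}G-\log\big(\nu_je^G\big).$$

Also put

$$q\triangleq\frac{b}{8(L+2)}\ge\frac{32J\ell}{\tau^2}.\tag{4}$$

The proof has four steps. **(i)** For a fixed $G$ and $j\ge1$, the potential $\Phi_j(G)$ is unlikely to be much larger than $1/q$ (Lemmas 1 and 2). **(ii)** We place the true distribution above the top level of the cascade and show that each revision increases a weighted sum of the potentials in expectation (Lemma 3). **(iii)** We bound each potential by the number of revisions that reached its level (Lemma 4). **(iv)** These bounds together show that, with high probability, the added level never affects the run, so it can be removed.

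We start with a table that has one entry.

**Lemma 1.** *Let $X_1,\dots,X_b$ be independent draws from a distribution $p$ on $\mathcal X$, with empirical distribution $\widehat p$. Let $\nu\triangleq(1-\lambda)\widehat p+\lambda U$ and $\overline p\triangleq(1-\lambda)p+\lambda U$. For every $g:\mathcal X\to\mathbb R$,*

$$\mathbb E\big[(\nu e^g)^{-q}\big]\le e^{-q\,\overline pg}.$$

*Proof.* Let $w(x)\triangleq(1-\lambda)e^{g(x)}+\lambda\,Ue^g$, so that $\nu e^g=\frac1b\sum_sw(X_s)$. Concavity of the logarithm gives $p\log w\ge\overline pg$. Moreover,

$$\frac\lambda S\,e^{\max g}\le w\le e^{\max g},$$

so $\log w$ takes values in an interval of length $L$.

Put $Y_s\triangleq\log w(X_s)-p\log w$. These variables are independent and centered, with $|Y_s|\le L$ and $|Y_s-Y_{s'}|\le L$. It suffices to prove

$$\mathbb E\Big[\Big(\frac1b\sum_{s=1}^be^{Y_s}\Big)^{-q}\Big]\le1.\tag{5}$$

Let $v\triangleq\mathbb EY_1^2$ and $\eta\triangleq2q/b=1/(4(L+2))$. Consider

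$$Z\triangleq\log\frac{e^{Y_1}+e^{Y_2}}2=\frac{Y_1+Y_2}2+\log\cosh\frac{Y_1-Y_2}2.$$

For $y\ge0$, the inequality $e^{2y}\ge1+2y$ gives $\tanh y\ge y/(1+y)$. Integrating gives $\log\cosh x\ge x^2/(2+2|x|)$. Therefore

$$\mathbb EZ\ge\frac{\mathbb E(Y_1-Y_2)^2}{4(L+2)}=2\eta v.$$

Since $Z$ lies between $Y_1$ and $Y_2$, we also have $\mathbb EZ^2\le2v$ and $|\eta Z|\le1$. The bound $e^{-x}\le1-x+x^2$ for $|x|\le1$ now yields

$$\mathbb Ee^{-\eta Z}\le1-2\eta^2v+2\eta^2v=1.$$

Split the $b$ samples into $b/2$ pairs, with corresponding independent copies $Z_1,\dots,Z_{b/2}$ of $Z$. By concavity, $\log\big(\frac1b\sum_se^{Y_s}\big)\ge\frac2b\sum_sZ_s$. The left side of (5) is thus at most $(\mathbb Ee^{-\eta Z})^{b/2}\le1$. □

The inequality extends to any number of entries with the same exponent $q$. This is where the independence of the calls is used.

**Lemma 2** (Reverse hypercontractivity of recombination). *For $1\le j\le J-1$ and every fixed $G:\mathcal T\to\mathbb R$,*

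$$\mathbb E\,e^{q\Phi_j(G)}\le1.$$

*Proof.* Write $\nu_j=\nu^1\otimes\dots\otimes\nu^D$ and $\overline{\mathbf P}=\overline p^1\otimes\dots\otimes\overline p^D$. The random measures $\nu^1,\dots,\nu^D$ are independent, and each has the form considered in Lemma 1. We prove $\mathbb E[(\nu_je^G)^{-q}]\le e^{-q\overline{\mathbf P}G}$ by induction on the number of factors. The case of one factor is Lemma 1.

Condition on $\nu'\triangleq\nu^1\otimes\dots\otimes\nu^{D-1}$ and let $g(y)\triangleq\log\big(\nu'e^{G(\cdot,y)}\big)$. Then $\nu_je^G=\nu^De^g$, and Lemma 1 gives

$$\mathbb E\big[(\nu_je^G)^{-q}\,\big|\,\nu'\big]\le e^{-q\,\overline p^Dg}.$$

Let $G'\triangleq\sum_y\overline p^D(y)G(\cdot,y)$. The map $F\mapsto\log(\nu'e^F)$ is convex, so $\overline p^Dg\ge\log(\nu'e^{G'})$. Hence

$$\mathbb E\big[(\nu_je^G)^{-q}\big]\le\mathbb E\big[(\nu'e^{G'})^{-q}\big].$$

The function $G'$ is deterministic, and its mean under $\overline p^1\otimes\dots\otimes\overline p^{D-1}$ is $\overline{\mathbf P}G$. The induction hypothesis completes the proof. □

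**The ideal run.** By conditioning on the analyst's coins, we may assume that the analyst is a deterministic function of the decisions and predictors seen so far. We extend this function arbitrarily to histories that AC cannot produce.

The *ideal run* is AC with one extra level $J$, for which $\mu_J\triangleq\overline{\mathbf P}$. Steps 1–3 are applied to levels $0,\dots,J$, with $h\triangleq\min\{i+\kappa,J\}$. Thus level $J$ is never updated. We follow this run for exactly $K$ rounds. If the interaction ends earlier, the remaining rounds use the experiment $f=0$, which is always accepted. The geometric variable for round $t$ is $\kappa_t$.

Let $i_t$ and $h_t$ be the indices $i$ and $h$ of round $t$, with $i_t=h_t=-\infty$ if that round is accepted. Define

$$W\triangleq\mathbb E\sum_{t=1}^K2^{i_t},\qquad M_j\triangleq\big|\{t\le K:h_t\ge j\}\big|.$$

Clearly $W$ is finite. Let $\mathcal F_t$ be the $\sigma$-field generated by all batches and $\kappa_1,\dots,\kappa_{t-1}$. It determines the experiment of round $t$, the numbers $a_j$ in that round, and $i_t$. Since $\kappa_t$ is independent of $\mathcal F_t$, we have $\mathbb P(h_t\ge j\mid\mathcal F_t)\le2^{i_t+1-j}$. Summing over $t$,

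$$\mathbb EM_j\le2^{1-j}W\qquad(1\le j\le J).\tag{6}$$

Write $\Phi_j^{\rm end}$ for the value of $\Phi_j(G_j)$ after round $K$ of the ideal run.

**Lemma 3** (Progress).

$$\sum_{j=0}^{J-1}2^j\,\mathbb E\Phi_j^{\rm end}\ge\frac{\tau^2}8\,W.$$

*Proof.* All potentials start at zero and are unchanged in accepted rounds. Consider a revision in round $t$ with experiment $f$, and condition on $\mathcal F_t$. Put $u\triangleq\overline{\mathbf P}f$, $i\triangleq i_t$ and $\Delta_j\triangleq a_{j+1}-a_j$.

If level $j$ is updated by (2), its potential changes by

$$\Gamma_j\triangleq\Delta_ju-\log\big(\mu_je^{\Delta_jf}\big)\ge\Delta_j(u-a_j)-\xi|\Delta_j|-\frac{\Delta_j^2}8.$$

Here we used Hoeffding's lemma and $|\mu_jf-a_j|\le\xi$. Next,

$$2\Delta_j(u-a_j)=\Delta_j^2+(u-a_j)^2-(u-a_{j+1})^2,$$

and $\xi|\Delta_j|\le\Delta_j^2/8+2\xi^2$. It follows that

$$\Gamma_j\ge\frac{(u-a_j)^2-(u-a_{j+1})^2}2+\frac{\Delta_j^2}4-2\xi^2.\tag{7}$$

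For $i\le j\le J-1$, level $j$ is updated with probability exactly $\mathbb P(\kappa_t>j-i)=2^{i-j}$. Lower levels are not updated. The conditional mean change of $\sum_j2^j\Phi_j(G_j)$ is therefore $2^i\sum_{j=i}^{J-1}\Gamma_j$.

In this sum the first terms of (7) telescope. Since $|\Delta_i|>\tau$ and $|u-a_J|\le\xi$,

$$\sum_{j=i}^{J-1}\Gamma_j\ge\frac{\tau^2}4-\frac{\xi^2}2-2J\xi^2\ge\frac{\tau^2}4-\frac{\tau^2}{10}\ge\frac{\tau^2}8.$$

Take expectations and sum over the rounds. □

Lemma 2 does not apply directly to the final $G_j$, which depends on batch $j$. The next lemma shows that this dependence passes through only $M_j$ rounds.

**Lemma 4** (Leakage). *For $1\le j\le J-1$,*

$$q\,\mathbb E\Phi_j^{\rm end}\le\ell\,\mathbb EM_j+2^{-J}.$$

*Proof.* Condition on batches $1,\dots,j-1$ and on $\kappa_1,\dots,\kappa_K$. Batch $j$ is independent of these variables.

Define the *record* $\rho=(\rho_1,\dots,\rho_K)$ as follows. If $h_t<j$, the symbol $\rho_t$ is blank. Otherwise it is the triple $(i_t,a_j,a_{j+1})$ from round $t$. There are at most $R$ non-blank symbols, and the number $|\rho|$ of non-blank positions equals $M_j$.

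We claim that the record and the conditioning variables determine every experiment, every decision, and the functions $G_0,\dots,G_j$ after every round. Suppose that this holds before round $t$. Then the analyst's view is known, and so is the submitted experiment. The numbers $a_0,\dots,a_{j-1}$ can be computed from the lower batches. There are two cases.

- **The symbol $\rho_t$ is blank.** No index $i\ge j-1$ has $|a_{i+1}-a_i|>\tau$, because otherwise $h_t\ge j$. Hence $a_0,\dots,a_{j-1}$ determine the decision and $i_t$, and then $\kappa_t$ determines $h_t$. Since $h_t\le j-1$, the updates involve only these numbers.
- **The symbol $\rho_t$ is not blank.** The round is a revision. The symbol gives $i_t$, hence also $h_t$, and it supplies $a_j$ and $a_{j+1}$. These are the only missing quantities in the updates of $G_0,\dots,G_j$.

This proves the claim. The final $G_j$ therefore equals $G^{(\rho)}$, where the family $\{G^{(\rho')}\}$, indexed by all strings $\rho'$ of $K$ symbols, does not depend on batch $j$. For strings that cannot occur we set $G^{(\rho')}=0$.

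Bound the term of the actual record by the sum over all strings, and apply Lemma 2 to each term:

$$\mathbb E\,e^{q\Phi_j^{\rm end}-\ell M_j}\le\sum_{\rho'}e^{-\ell|\rho'|}\,\mathbb E\,e^{q\Phi_j(G^{(\rho')})}\le\big(1+Re^{-\ell}\big)^K\le e^{2^{-J}}.$$

The last step uses $KRe^{-\ell}=2^{-J}$. Remove the conditioning and apply Jensen's inequality. □

Together, Lemmas 3 and 4 bound the total weight of the revisions, independently of $k$.

**Lemma 5.** $W\le64J^2(1+D\log S)/\alpha^2$.

*Proof.* Since $\nu_0$ is uniform on $S^D$ points, $\log(\nu_0e^G)\ge\max G-D\log S$ for every $G$. Hence $\Phi_0^{\rm end}\le D\log S$. Lemmas 3 and 4 and inequality (6) give

$$\frac{\tau^2}8W\le D\log S+\frac1q\sum_{j=1}^{J-1}2^j\big(\ell\,2^{1-j}W+2^{-J}\big)\le D\log S+\frac{2J\ell}qW+\frac1q.$$

By (4), $2J\ell/q\le\tau^2/16$ and $q\ge1$. Thus $W\le16(1+D\log S)/\tau^2$, which is the stated bound. □

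*Proof of Theorem 1.* Let $\mathcal E$ be the event that the ideal run has $M_J=0$ and at most $2^J$ revisions. Each revision contributes at least one to $\sum_t2^{i_t}$. Markov's inequality, (6), Lemma 5 and (1) give

$$\mathbb P(\mathcal E^c)\le2^{1-J}W+2^{-J}W\le\delta.$$

Run AC with the same batches and the same $\kappa_t$. On $\mathcal E$, no round of the ideal run has $i_t=J-1$, and every revision has $i_t+\kappa_t\le J-1$. By induction on $t$, AC and the ideal run make the same decisions and updates. At most $2^J$ of the $K$ rounds are revisions, so the interaction ends.

In each accepted round of the ideal run, $|a_0-a_J|\le J\tau$. Together with (3), this gives

$$|\mu_0f-\mathbf Pf|\le J\tau+2\xi+\frac\alpha4\le\frac\alpha2+\frac\alpha5+\frac\alpha4<\alpha.$$

Finally, $T=(J-1)bD$ and $b=O(LJ^3\ell/\alpha^2)$. By (1), $1/\xi=10J^2/\alpha\le2^J$, so $\ell=O(J+\log k)$. The stated order of $J$ also follows from (1). □

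### 4.2. Proofs of the Corollaries

*Proof of Corollary 1.* Run AC with $\alpha=1/6$ and a budget of $kdB$ acceptances, resubmitting each experiment until it is accepted. We work on the event of Theorem 1.

Fix a submitted estimator and a coordinate $i$, with possible values $v_1<\dots<v_m$, where $m\le2^B$. Let $F(s)\triangleq\mathbb P(\mathfrak A_i\le v_s)$ and $F(0)\triangleq0$. Each $F(s)$ is the value of an $n$-experiment.

Perform a binary search, starting from $s_-=0$ and $s_+=m$. Replace $s_+$ by the midpoint if the prediction there is at least $1/2$, and replace $s_-$ otherwise. This preserves $F(s_-)\le2/3$ and $F(s_+)\ge1/3$. After at most $B$ steps, $s_+=s_-+1$. The response $\widehat\theta_i\triangleq v_{s_+}$ then satisfies

$$\mathbb P(\mathfrak A_i\le\widehat\theta_i)\ge\tfrac13,\qquad\mathbb P(\mathfrak A_i\ge\widehat\theta_i)\ge\tfrac13.$$

For every real $\theta_i$, it follows that

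$$\mathbb P\big(|\mathfrak A_i-\theta_i|\ge|\widehat\theta_i-\theta_i|\big)\ge\tfrac13.$$

This implies (a). It also implies $|\widehat\theta_i-\theta_i|^p\le3\,\mathbb E|\mathfrak A_i-\theta_i|^p$, and summing over $i$ gives (b). □

*Proof of Corollary 2.* Let $H\triangleq\lceil\beta\log(2\beta/\varepsilon)\rceil$, so that $\beta\gamma^H\le\varepsilon/2$. For each task and each $z$, submit the rollout that starts at $z$, follows the task's policy, and outputs $(1-\gamma)\sum_{t<H}\gamma^tr_t$. Its value multiplied by $\beta$ is within $\varepsilon/2$ of $Q(z)$. Apply Theorem 1 with $n=H$, $\alpha=\varepsilon/(2\beta)$ and $kN$ acceptances. □

### 4.3. Proofs of the Lower Bounds

The first proof is a standard comparison of two kernels, of the kind used by Azar et al. (2012).

*Proof of Theorem 2.* Fix two states $y_0$ and $y_1$. Under the kernel $P_m$, for $m\in\{0,1\}$, every pair moves to $y_1$ with probability $p_m$ and to $y_0$ otherwise, where

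$$p_0\triangleq\frac1{4D},\qquad p_1\triangleq p_0+\frac{5\alpha}D\le\frac1{2D}.$$

Consider the experiment that makes all $D$ calls and outputs one if none of them returns $y_1$, and zero otherwise. Its value is $(1-p_m)^D$. On $[p_0,p_1]$ the derivative of $(1-p)^D$ has magnitude at least $D/2$, so the two values differ by more than $2\alpha$.

The analyst submits this experiment until it is accepted. The accepted prediction distinguishes $P_0$ from $P_1$, with error probability at most $\delta$ under each. Every call contributes relative entropy at most

$$\frac{(p_1-p_0)^2}{p_1(1-p_1)}\le\frac{200\,\alpha^2}D.$$

The Bretagnolle–Huber inequality states that the two error probabilities of a test sum to at least $\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is the relative entropy between the two laws of the observations. With the chain rule, this gives $2\delta\ge\frac12\exp(-200\,\alpha^2T/D)$, which is the claim. □

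For Theorem 3 we use the following result on identity testing (Valiant & Valiant, 2017). There is a constant $C_0$ such that, for every distribution $p'$ on $S$ points, some test with at most $C_0\sqrt S$ samples has two properties. It outputs one with probability at least $2/3$ under $p'$. It outputs one with probability at most $1/3$ under every $p$ with $\|p-p'\|_1\ge1/10$.

*Proof of Theorem 3.* Let $s\triangleq\lfloor c_0H^2\rfloor$. Choose $c_0\in(0,1/4]$ and $H_0$ so that $s\ge1$ and $C_0\sqrt{2s+1}\le\lfloor H/2\rfloor$ for all $H\ge H_0$.

*The MDPs.* There is a hub $x_0$ with $A\triangleq N-2s\ge N/2$ actions. There are $2s$ further states $(i,\sigma)\in\{1,\dots,s\}\times\{-1,1\}$, each with a single action that returns to the hub. Draw independent uniform signs $\sigma_{a,i}$. Action $a$ at the hub leads to $(i,\sigma_{a,i})$ with $i$ uniform.

*The analyst.* The analyst treats the hub actions in turn. For action $a$ and the currently published kernel $P'$, it submits the following rollout. Start at the hub and make $\lfloor H/2\rfloor$ round trips using $a$. If the trajectory ever fails to alternate between the hub and the other states, output one. Otherwise apply the identity test for $P'(\cdot|x_0,a)$ to the observed successors of the hub, and output its verdict.

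After a revision, the analyst submits the rollout for the new kernel. After an acceptance, it stores $p'_a\triangleq P'(\cdot|x_0,a)$ and moves to the next action. Once all actions are treated, it submits constant experiments.

*Accepted rows are accurate.* The output of the rollout is at least the verdict of the test on the first $\lfloor H/2\rfloor$ table entries of $(x_0,a)$. Its predicted value is therefore at least $2/3$. Under the true kernel the trajectory always alternates, so its true value is the probability that the test outputs one. Since $2/3-1/10>1/3$, correctness implies that, with probability at least $3/4$,

$$\|p'_a-P(\cdot|x_0,a)\|_1<1/10\qquad\text{for all } a.\tag{8}$$

*Accurate rows reveal the signs.* Guess $\sigma_{a,i}$ by a sign $\sigma$ that maximizes $p'_a(i,\sigma)$, and guess arbitrarily if $p'_a$ is never stored. Each wrong guess contributes at least $1/s$ to the corresponding norm in (8). The expected fraction of wrong guesses is thus at most $1/10+1/4=0.35$.

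On the other hand, a call reveals at most one sign, and this analyst does not use $P$. Given all calls, answers and coins, the unrevealed signs remain uniform. If $T\le As/4$, the expected fraction of wrong guesses is at least $3/8$, a contradiction. Hence $T>As/4\ge c_1NH^2$ for a constant $c_1>0$. □

## 5. Conclusion and Future Works

We have determined, up to logarithmic factors, the number of calls to a generative model needed for an arbitrary adaptive sequence of experiments. It equals the worst-case number needed for one experiment. For numerical estimation, dependence between the data and the questions therefore costs only polylogarithmic factors, whether or not a Bellman equation is available. A published transition kernel cannot give the same guarantee at this cost.

Three questions remain. First, AC sums over all $S^{nN}$ tables, and we do not know whether a polynomial-time mechanism with a similar guarantee exists for efficiently computable experiments. Second, we have not optimized the logarithmic factors. Third, Corollary 1 preserves the accuracy of an estimator but not its distribution. It does not supply unbiased noise, and it does not directly cover algorithms with many unrelated correct outputs, such as near-optimal policies. It would be useful to characterize the search problems that allow the same reuse.

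## References

Agarwal, A., Kakade, S., and Yang, L. F. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

Azar, M. G., Munos, R., and Kappen, H. J. On the sample complexity of reinforcement learning with a generative model. *ICML*, 2012.

Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., and Ullman, J. Algorithmic stability for adaptive data analysis. *STOC*, 2016.

Blum, A. and Hardt, M. The Ladder: A reliable leaderboard for machine learning competitions. *ICML*, 2015.

Borell, C. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 1982.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. Preserving statistical validity in adaptive data analysis. *STOC*, 2015a.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015b.

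Feldman, V. and Steinke, T. Generalization for adaptively-chosen estimators via stable median. *COLT*, 2017.

Hardt, M. and Rothblum, G. N. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

Hardt, M. and Ullman, J. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.

Hassibi, B., Sayed, A. H., and Kailath, T. $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing*, 1996.

Jin, Y., Karmarkar, I., Sidford, A., and Wang, J. Reusing samples in variance reduction. Preprint, 2025.

Kearns, M., Mansour, Y., and Ng, A. Y. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.

Kearns, M. and Singh, S. Finite-sample convergence rates for Q-learning and indirect algorithms. *Advances in Neural Information Processing Systems 11*, 1999.

Kivinen, J. and Warmuth, M. K. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.

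Li, G., Wei, Y., Chi, Y., and Chen, Y. Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900, 2020.

Lyu, X. and Talwar, K. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396, 2024.

Mossel, E., Oleszkiewicz, K., and Sen, A. On reverse hypercontractivity. *Geometric and Functional Analysis*, 2013.

Nissim, K., Smith, A., Steinke, T., Stemmer, U., and Ullman, J. The limits of post-selection generalization. *NeurIPS*, 2018.

Roth, A. and Roughgarden, T. Interactive privacy via the median mechanism. *STOC*, 2010.

Steinke, T. and Ullman, J. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.

Valiant, G. and Valiant, P. An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing*, 2017.

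Wang, Y. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.

Zurek, M. and Chen, Y. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.
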